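# Backward Induction without the Game Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bimatrix game has *width* at most $k$ if, in some order of its strategies, it can be built recursively by letting a game with payoff matrices of rank at most $k$ decide which of at most $k$ further games are played. This generalizes sums and products of games. It also covers the normal form, with payoff-equivalent strategies retained, of every two-player extensive game of perfect recall in which each subgame has at most $k$ maximal proper subgames, counting terminal nodes. Given only the two rational payoff matrices, we reduce the computation of an exact Nash equilibrium, in deterministic polynomial time, to games whose matrices have rank $O(k)$. For each fixed $k$ this gives a polynomial-time algorithm. Chance moves, imperfect information and arbitrary ties between payoffs are allowed.

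## 1 Introduction

In a bimatrix game $G=(A,B)$, two rational $n\times m$ matrices record what the row player and the column player earn from each pair of pure strategies. A Nash equilibrium consists of two mixed strategies, each a best response to the other. Finding one is PPAD-complete [3, 4], so efficient algorithms are expected only for games with additional structure.

Jiang and Pauly [7] obtain such structure from two operations. In a *product*, two games are played at once. In a *sum*, a round of matching pennies selects the game to be played. Their algorithm undoes these operations and passes the remaining components to an external solver. They observe that iterated sums are finite Blackwell games and that poker-like games show similar patterns, and they stress that the user need not know the pattern. Their tests, however, cover only these two operations and rely on the given order of the strategies.

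Both operations are ways of entering a subgame, and when a game tree is known, its subgames can be solved from the bottom up [8]. The general question behind [7] is therefore whether this computational advantage can be obtained from the payoff matrices alone.

We show that it can, as long as each subgame has boundedly many immediate subgames. Section 2 defines a general composition of games and the resulting notion of width. Our main result (Theorem 15) is a polynomial-time algorithm that, on a game of width $k$, calls an external solver only on games whose two matrices have rank $O(k)$. It is given neither $k$ nor a decomposition. With the low-rank algorithm of Lipton, Markakis and Mehta [10] as the solver, the running time is $(nm)^{O(k)}$ times a polynomial in the input length.

Traces of the extensive form in the normal form have been studied before. Mailath, Samuelson and Swinkels define normal form information sets and subgames [11], and construct a tree representing all such information sets when one exists [12]. Battigalli, Leonetti and Maccheroni [2] characterize the chance-free trees that share the same map from reduced strategy profiles to terminal nodes. Aprile et al. [1] recognize Cartesian products of matrices up to permutation, using independence and submodular minimization. We know of no earlier polynomial-time equilibrium algorithm for normal forms of bounded width.

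The difficulty comes from ties between payoffs. One matrix may have exponentially many incompatible trees, and something that looks like a subgame need not be a subgame of the tree we hope to exploit. We therefore do not reconstruct a tree. We describe subgames by a separability property of a generating function, and prove that two interacting objects with this property can be merged, provided their dimensions exceed a constant. The use of derivatives to express separability is due to Leontief [9]. The merging statement is modelled on Gorman's theorem on overlapping separable sets [5] and its counterpart in substitution decomposition [13]. Those results concern sets of coordinates or elements, whereas ours concerns arbitrary subspaces and fails in small dimension.

## 2 Compositions of Games

We write $G_{ij}=(A_{ij},B_{ij})\in\mathbb Q^2$.

**Definition 1.** Let $H=(A^0,B^0)$ and $G^1,\dots,G^t$ be games, with $t\ge0$. Call the strategies of $H$ *openings*. For each $l$, let $P_l$ be a non-empty set of row openings and $Q_l$ a non-empty set of column openings. A row of the *composition* consists of an opening $i$ together with a row $x_l$ of $G^l$ for each $l$ with $i\in P_l$. Columns $(j,(y_l))$ are formed in the same way. The payoffs are
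$$H_{ij}+\sum_{l:\ i\in P_l,\ j\in Q_l}G^l_{x_ly_l}.$$

**Definition 2.** Let $k\ge1$. The games of *width at most $k$* form the smallest class that is closed under permuting rows, permuting columns, and forming compositions of members $G^1,\dots,G^t$ with
$$t\le k,\qquad \operatorname{rank}A^0\le k,\qquad \operatorname{rank}B^0\le k.$$

The case $t=0$ shows that every game has width at most $\max(1,\operatorname{rank}A,\operatorname{rank}B)$. The product of [7] has $t=2$ and the $1\times1$ zero game as $H$. The sum has $t=2$, $P_l=Q_l=\{l\}$ and $A^0=-B^0=\left(\begin{smallmatrix}0&z\\z&0\end{smallmatrix}\right)$ for a large constant $z$.

A *subgame* of an extensive game is a node together with its descendants, provided no information set is split. Terminal nodes count as subgames.

**Proposition 3.** Consider a finite two-player extensive game of perfect recall, possibly with chance moves, in which each subgame has at most $k$ maximal proper subgames. Its normal form has width at most $k$. The same holds if strategies are left unspecified at the information sets that the player's own moves rule out.

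*Proof.* Multiply the payoffs at each terminal node by the probabilities of the chance moves leading to it, and argue by induction on subgames. A terminal node gives a $1\times1$ game. Otherwise, let $G^1,\dots,G^t$ be the games given by the maximal proper subgames, and let $H=0$. An opening specifies a player's moves outside these subgames. The sets $P_l$ and $Q_l$ consist of the openings that do not rule out the $l$-th subgame. For the second kind of strategy, this is exactly Definition 1. For the first kind, include in each opening the choices inside the subgames it rules out. ∎

Thus finite Blackwell games with at most $d$ actions per player in each round have width at most $d^2$, even with general-sum payoffs. So does any such game with public chance moves added, if $d\ge2$, since a public chance move is an iterated product.

## 3 Modules

### 3.1 Separability

In this subsection, $V$ is any rational vector space spanned by vectors $r_1,\dots,r_n$, called *rows*. Repetitions are allowed. For a subspace $F\subseteq V^*$, the *signature* of $v\in V$ is the functional $f\mapsto f(v)$ on $F$. Let $\Sigma(F)$ be the set of non-zero signatures of rows.

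**Definition 4.** Given $s,s'\in\Sigma(F)$ and $w\in V$, add up $r_i-r_j$ over all pairs $(i,j)$ such that $r_i$ has signature $s$, $r_j$ has signature $s'$, and $r_i+r_j=w$. Let $\Delta(F)$ be the span of all these sums.

At most $n^2$ of the sums are non-empty, so $\Delta(F)$ is computable in polynomial time.

To interpret it, we use the group algebra $\mathbb Q[V]$, which has basis elements $[v]$ and product $[v][w]=[v+w]$. It is an integral domain, because $V$ has a translation-invariant total order. We work in its field of fractions. Each $\ell\in V^*$ defines a derivation by $\partial_\ell[v]=\ell(v)[v]$. These derivations commute and depend linearly on $\ell$.

An element $g$ has *$F$-degree* $s$ if $\partial_fg=s(f)g$ for all $f\in F$. It is *$F$-constant* if it has $F$-degree $0$. Degrees add under multiplication and are preserved by every $\partial_\ell$. Since distinct joint eigenspaces are independent, equal finite sums of homogeneous elements can be compared degree by degree.

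Put $Z=\sum_i[r_i]$. Its component $Z_s$ of $F$-degree $s$ collects the rows of signature $s$.

**Lemma 5.**

1. A functional $\ell$ vanishes on $\Delta(F)$ if and only if $\partial_\ell Z_s/Z_s$ is the same for all $s\in\Sigma(F)$. Equivalently, $\partial_\ell(Z_s/Z_{s'})=0$ for all $s,s'\in\Sigma(F)$.
2. If $F'\subseteq F$, then $\Delta(F')\subseteq\Delta(F)$.
3. If a coset $\kappa$ of $\Delta(F)$ contains a row of non-zero signature, then it contains rows of every signature $s\in\Sigma(F)$. Let $\operatorname{top}(s,\kappa)$ be the largest of these in a fixed translation-invariant total order. Then $\operatorname{top}(s,\kappa)-\operatorname{top}(s',\kappa)$ does not depend on $\kappa$.

*Proof.* (1) The coefficient of $[w]$ in $Z_{s'}\partial_\ell Z_s-Z_s\partial_\ell Z_{s'}$ is the value of $\ell$ on the sum in Definition 4.

(2) Each component of $Z$ of non-zero $F'$-degree is a sum of components of non-zero $F$-degree. Now apply (1).

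(3) The $\Delta(F)^\perp$-degree of $[v]$ identifies the coset of $v$. By (1), $h=Z_s/Z_{s'}$ is $\Delta(F)^\perp$-constant. Splitting $Z_s=hZ_{s'}$ by cosets gives $Z_{s,\kappa}=hZ_{s',\kappa}$, which proves the first claim. It also gives $Z_{s,\kappa}Z_{s',\kappa'}=Z_{s,\kappa'}Z_{s',\kappa}$, and comparing leading terms proves the second. ∎

The next theorem is the main structural step.

**Theorem 6.** Let $F_1,F_2\subseteq V^*$, and put $K=\Delta(F_1)\cap F_1^\perp$. Suppose that $F_2$ does not annihilate $\Delta(F_1)$ and that $\dim F_2\ge\dim K+2$. Then
$$\Delta(F_1+F_2)=\Delta(F_1)+\Delta(F_2).$$

*Proof.* Lemma 5(2) gives the inclusion $\supseteq$. For the converse, let $\ell$ vanish on the right-hand side. Write $Z_s$ for the $F_1$-components of $Z$, $Z^u$ for its $F_2$-components, and $Z_s^u$ for the joint components. Both $F_1$ and $F_2$ are non-zero and the rows span $V$, so non-zero signatures occur for both. By Lemma 5(1) there are $\varphi$ and $\chi$ with
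$$\partial_\ell Z_s=\varphi Z_s\quad(s\ne0),\qquad \partial_\ell Z^u=\chi Z^u\quad(u\ne0).$$
As quotients of elements of equal degree, $\varphi$ is $F_1$-constant and $\chi$ is $F_2$-constant.

If $\varphi=\chi$, comparing components gives $\partial_\ell Z_s^u=\varphi Z_s^u$ whenever $(s,u)\ne(0,0)$. Then $\ell$ vanishes on $\Delta(F_1+F_2)$, as required. So assume $\varphi\ne\chi$. We derive a contradiction.

The element $p=\partial_\ell Z-\varphi Z$ is $F_1$-constant, the element $q=\partial_\ell Z-\chi Z$ is $F_2$-constant, and
$$p-q=(\chi-\varphi)Z.\tag{1}$$
By the first hypothesis and Lemma 5(1), we can fix $s,s'\in\Sigma(F_1)$ such that $h=Z_s/Z_{s'}$ is not $F_2$-constant.

*Step 1: $\chi$ is not $F_1$-constant.* Suppose it is. By (1), $q$ is then a finite sum of $F_1$-homogeneous elements, with components $(\varphi-\chi)Z_s$ and $(\varphi-\chi)Z_{s'}$ in degrees $s$ and $s'$. Since $q$ is $F_2$-constant, so are its components. Their quotient is $h$, a contradiction.

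*Step 2: for non-zero $f,f'\in F_2$, the quotient $\partial_fZ/\partial_{f'}Z$ is $F_1$-constant.* Both derivatives are non-zero because the rows span $V$. If $\varphi$ is $F_2$-constant, then (1) gives $\partial_fp=(\chi-\varphi)\partial_fZ$. The quotient is then $\partial_fp/\partial_{f'}p$, which is $F_1$-constant.

Otherwise choose $f_0\in F_2$ with $\partial_{f_0}\varphi\ne0$. For $f\in F_2$, consider the derivation
$$\delta=\partial_f-\theta\,\partial_{f_0},\qquad\text{where }\theta=\partial_f\varphi/\partial_{f_0}\varphi .$$
As $\theta$ is $F_1$-constant, it suffices to show that $\delta Z=0$. The derivation $\delta$ preserves $F_1$-degrees and kills $\varphi$, $\chi$ and $q$. Hence (1) gives $\delta p=(\chi-\varphi)\delta Z$. If $\delta Z\ne0$, then
$$g:=\frac1{\chi-\varphi}=\frac{\delta Z}{\delta p}$$
is a finite sum of $F_1$-homogeneous elements. By Step 1, it has a component of non-zero degree. Choose a translation-invariant total order on the degrees in which the largest degree $\sigma$ occurring in $g$ is positive. Differentiating $g$ gives
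$$\partial_{f_0}g=(\partial_{f_0}\varphi)\,g^2 .$$
The right side has a non-zero component of degree $2\sigma>\sigma$, and the left side has none. Therefore $\delta Z=0$.

*Step 3: the contradiction.* Let $R=\partial_fZ/\partial_{f'}Z$ for non-zero $f,f'\in F_2$. By Step 2, the equation $\partial_fZ=R\,\partial_{f'}Z$ holds for each $F_1$-component of $Z$ separately. The quotient rule then gives $\partial_fh=R\,\partial_{f'}h$. Since $h$ is not $F_2$-constant, it follows that $\partial_{f'}h\ne0$ for every non-zero $f'\in F_2$, and so
$$R=\partial_fh/\partial_{f'}h.$$
Now $h$ is $\Delta(F_1)^\perp$-constant, and hence so is $R$. Together with Step 2, this shows that $R$ is constant for $\Delta(F_1)^\perp+F_1=K^\perp$.

By the second hypothesis, we can choose $f,f'$ linearly independent in $F_2\cap K^\perp$. Split $\partial_fZ=R\,\partial_{f'}Z$ by degree with respect to the span of $f$ and $f'$. This gives $f(r_i)=Rf'(r_i)$ for every $i$. Since the rows span $V$, the element $R$ is a rational number and $f=Rf'$, contradicting independence. ∎

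### 3.2 Overlapping modules

From now on, fix a game $G=(A,B)$. Represent its rows and columns by
$$r_i=(1,A_{i\cdot},B_{i\cdot}),\qquad c_j=(1,A_{\cdot j},B_{\cdot j}).$$
Let $V$ and $W$ be their respective spans. Let $V_0$ and $W_0$ be spanned by the differences of two rows and of two columns. The rule $\langle r_i,c_j\rangle=G_{ij}$ extends to a well-defined bilinear map $V\times W\to\mathbb Q^2$, with coordinates $\langle\cdot,\cdot\rangle_A$ and $\langle\cdot,\cdot\rangle_B$. An element of $V_0$ is determined by its pairings with the columns. Every statement about rows below has a counterpart for columns.

For a subspace $E\subseteq W_0$, let $\overline E\subseteq V^*$ be spanned by the functionals $\langle\cdot,e\rangle_A$ and $\langle\cdot,e\rangle_B$ with $e\in E$. Since $e$ is determined by these two functionals, $\dim E\le2\dim\overline E$. Define $\overline D\subseteq W^*$ for $D\subseteq V_0$ in the same way. Sums and inclusions of pairs of subspaces are taken componentwise, and $\dim(D,E)=\dim D+\dim E$.

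**Definition 7.** The *interior* of a pair $M=(D,E)\subseteq(V_0,W_0)$ is
$$M^\circ=(D^\circ,E^\circ):=\bigl(\Delta(\overline E),\Delta(\overline D)\bigr).$$
The pair is a *module* if $M^\circ\subseteq M$. A row $r_i$ is *active* in $M$ if $\langle r_i,E\rangle\ne0$. A module is *large* if $\dim D\ge7$ and $\dim E\ge7$. Two modules are *linked* if $\langle D_1^\circ,E_2^\circ\rangle\ne0$ or $\langle D_2^\circ,E_1^\circ\rangle\ne0$.

Signatures in $M$ are taken with respect to $\overline E$ for rows and $\overline D$ for columns. The pair $(V_0,W_0)$ is always a module. The interior is monotone by Lemma 5(2). Consequently, iterating $M\leftarrow M+M^\circ$ computes the least module containing a given pair in polynomial time.

**Lemma 8.** Let $M=(D,E)$ be a module.

1. If $d\in D$ and $\langle d,E^\circ\rangle=0$, then $\langle d,c_j\rangle$ takes one value on all active columns and is zero on the others. Such vectors $d$ form a space of dimension at most $2$.
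2. If $M$ is large, it is linked to itself. Otherwise $\dim D\le14$ and $\dim E\le14$.

*Proof.* The value $\langle d,c_j\rangle$ depends only on the signature of $c_j$, and vanishes for signature zero. By Lemma 5(3), any two non-zero column signatures are attained within one coset of $E^\circ$. This proves (1).

It follows that $\dim D\le2+2\dim E^\circ$, and symmetrically $\dim E\le2+2\dim D^\circ$. If one of $\dim D$ and $\dim E$ is at most $6$, the other is thus at most $14$. If $M$ is large, then $\dim D^\circ\ge3$, so $\langle D^\circ,E^\circ\rangle\ne0$ by (1). ∎

**Theorem 9.** If $M_1$ and $M_2$ are linked large modules, then $M_1+M_2$ is a large module with interior $M_1^\circ+M_2^\circ$.

*Proof.* We may assume $\langle D_1^\circ,E_2^\circ\rangle\ne0$. Apply Theorem 6 to the rows with $(F_1,F_2)=(\overline{E_1},\overline{E_2})$, and to the columns with $(F_1,F_2)=(\overline{D_2},\overline{D_1})$. In both cases $F_2$ does not annihilate $\Delta(F_1)$. Largeness gives $\dim F_2\ge4$, and Lemma 8(1) gives $\dim K\le2$. Hence $(M_1+M_2)^\circ=M_1^\circ+M_2^\circ\subseteq M_1+M_2$. ∎

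### 3.3 Subgames as modules

Suppose $G$ has width at most $k$, and fix a tree of compositions witnessing this. Write $G^v$ for the game at node $v$. A row of $G$ *reaches* $v$ if, at every proper ancestor of $v$, its opening lies in the set $P_l$ leading towards $v$.

The rows reaching $v$ are indexed by all pairs $(\omega,x)$, where $x$ is a row of $G^v$ and $\omega$ records the remaining choices. By Definition 1,
$$\langle r_{\omega,x}-r_{\omega,x'},c_j\rangle=\begin{cases}G^v_{xy}-G^v_{x'y}&\text{if column $j$ reaches $v$ and plays $y$ there,}\\0&\text{otherwise.}\end{cases}\tag{2}$$
In particular, $r_{\omega,x}-r_{\omega,x'}$ does not depend on $\omega$. Let $D_v$ be the span of these differences, define $E_v$ symmetrically, and put $M_v=(D_v,E_v)$. The root gives $(V_0,W_0)$, and $M_w\subseteq M_v$ for each child $w$ of $v$.

**Proposition 10.** For every node $v$:

1. $M_v$ is a module.
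2. $D_v^\circ$ has codimension at most $3$ in $D_v$.
3. The sum of the $D_w$ over the children $w$ of $v$ has codimension at most $3k$ in $D_v$.

*Proof.* (1) By the column version of (2), only rows reaching $v$ can be active, and the signature of $r_{\omega,x}$ depends only on $x$. Fix $x_0$ and put $C=\sum_\omega[r_{\omega,x_0}]$. For $s\ne0$ we then have $Z_s=CX_s$ with $X_s\in\mathbb Q[D_v]$. If $\ell$ vanishes on $D_v$, then $\partial_\ell Z_s/Z_s=\partial_\ell C/C$ for every $s\in\Sigma(\overline{E_v})$. Lemma 5(1) gives $D_v^\circ\subseteq D_v$. The argument for columns is the same.

(2) Let $K=\{d\in D_v:\langle d,E_v\rangle=0\}$, which has dimension at most $2$ by Lemma 8. Fix $\omega$. Any two inactive rows $r_{\omega,x}$ are congruent modulo $K$. If $r_{\omega,x}$ and $r_{\omega,x'}$ are both active, Lemma 5(3) gives a row in $r_{\omega,x}+D_v^\circ$ with the signature of $r_{\omega,x'}$. That row differs from $r_{\omega,x'}$ by an element of $K$. The rows $r_{\omega,x}$ therefore lie in at most two classes modulo $D_v^\circ+K$, and $D_v/(D_v^\circ+K)$ has dimension at most $1$.

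(3) Modulo $\sum_wD_w$, we may fix one row in each child game. The payoff vector of the resulting row of $G^v$ with opening $i$ is a linear function of $A^0_{i\cdot}$, $B^0_{i\cdot}$ and the $t$ indicators of the conditions $i\in P_l$. These data range over a space of dimension at most $3k$. Now apply (2). ∎

### 3.4 Equilibria of modules

Order $V$ first by the value of $\sum_j\langle v,c_j\rangle_A$, and break ties lexicographically. Order $W$ likewise, using the payoffs $B$. In linear expressions, a mixed strategy stands for its mean in $V$ or $W$.

Let $M=(D,E)$ be a large module, and let $r$ be an active row of signature $s$ in the coset $\kappa$ of $D^\circ$. Lemma 8(1) applies to $\operatorname{top}(s,\kappa)-r$. By the choice of the order,
$$\langle\operatorname{top}(s,\kappa)-r,\ c_j\rangle_A\ge0\quad\text{for all }j.\tag{3}$$

**Definition 11.** Fix a coset $\kappa_0$ of $D^\circ$ containing active rows. The *core* of $M$ is the restriction of $G$ to the rows $\operatorname{top}(s,\kappa_0)$, one for each $s\in\Sigma(\overline E)$, and to columns chosen symmetrically. To *solve* $M$ is to compute an equilibrium of its core.

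Bit lengths are controlled as follows. Suppose an equilibrium has supports $I$ and $J$. Consider the strategies supported in $I$ to which all columns in $J$ are best responses. They form a non-empty polytope, as do the corresponding column strategies, and any pair of points from these polytopes is an equilibrium. We replace every equilibrium we obtain by a pair of vertices, found by linear programming. Since a core is a submatrix of $G$, the length of every stored solution is bounded by one fixed polynomial in the length of $G$.

Let $(\xi,\eta)$ solve $M$. Call a mixed row strategy $x$ *adapted* to $M$ if, on $E^\circ$, the map $\langle x,\cdot\rangle$ is a non-negative multiple of $\langle\xi,\cdot\rangle$. Adapted column strategies are defined using $D^\circ$ and $\eta$. Define $\rho r=r$ for inactive rows, and
$$\rho r=\sum_s\xi_s\operatorname{top}(s,\kappa)$$
for active rows in the coset $\kappa$. Extend $\rho$ linearly to probability distributions on the rows.

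**Lemma 12.** For every mixed row strategy $x$, the strategy $\rho x$ is adapted and $\rho x-x\in D^\circ$. Moreover, $\langle\rho x-x,y\rangle_A\ge0$ for every adapted column strategy $y$.

*Proof.* It suffices to consider a pure row $r$. For an inactive row all claims are immediate. Let $r$ be active, with signature $s$ and coset $\kappa$. Then $\rho r$ lies in $\kappa$ and has the same signature as $\xi$, which gives the first two claims. By Lemma 5(3),
$$\rho r-r=\bigl(\xi-\operatorname{top}(s,\kappa_0)\bigr)+\bigl(\operatorname{top}(s,\kappa)-r\bigr).$$
Against $\eta$, the first term has non-negative $A$-payoff because $(\xi,\eta)$ is an equilibrium of the core. The second has non-negative $A$-payoff by (3). Since $\rho r-r\in D^\circ$, the inequality carries over from $\eta$ to every adapted $y$. ∎

By an *oracle* we mean an external solver that returns an equilibrium of the game it is given.

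**Theorem 13.** Let $M_1,\dots,M_t$ be solved, pairwise unlinked large modules contained in a large module $M$, with $t\ge0$. Put
$$\gamma=\dim M^\circ-\dim\sum_iM_i^\circ.$$
Then $M$ can be solved in polynomial time with one oracle call, on a game whose matrices have rank at most $\gamma+3t+1$.

*Proof.* Let $\rho_i$ be the map belonging to $M_i$, with solution $(\xi_i,\eta_i)$. Rows active in $M_i$ are active in $M$, and $D_i^\circ\subseteq D^\circ$. Hence $\rho_i$ sends a row active in $M$ to a distribution on such rows within the same coset of $D^\circ$.

For a row $r$ of the core of $M$, define $\pi r$ by applying $\rho_1,\dots,\rho_t$ in turn and then replacing each row by the core row of the same $M$-signature. Define $\pi c$ for core columns symmetrically.

The strategy $\pi r$ is adapted to every $M_i$. Indeed, adaptedness holds after applying $\rho_i$, and each later change pairs to zero with $E_i^\circ$. By Lemma 12 and (3),
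$$\langle r,y\rangle_A\le\langle\pi r,y\rangle_A\quad\text{whenever $y$ is adapted to all }M_i.$$

Ask the oracle for an equilibrium $(\hat x,\hat y)$ of the game with entries $\langle\pi r,\pi c\rangle$. Put $x=\pi\hat x$ and $y=\pi\hat y$. For every core row $r$,
$$\langle r,y\rangle_A\le\langle\pi r,y\rangle_A\le\langle x,y\rangle_A,$$
and the symmetric inequalities hold for columns. Thus $(x,y)$ solves $M$. The map $\pi$ is a product of $t+1$ stochastic matrices of polynomial bit length, so the computation takes polynomial time.

It remains to bound the rank. All differences $\pi r-\pi r'$ lie in
$$U=\{d\in D^\circ:\ \text{for each $i$, }\langle d,\cdot\rangle\text{ is a multiple of }\langle\xi_i,\cdot\rangle\text{ on }E_i^\circ\}.$$
Requiring in addition that $d\in\sum_iD_i^\circ$ and that all $t$ multiples vanish lowers the dimension by at most $\gamma+t$. For such $d=\sum_id_i$ we have $\langle d_i,E_i^\circ\rangle=\langle d,E_i^\circ\rangle=0$. By Lemma 8(1), these vectors span at most $2t$ dimensions. Hence $\dim U\le\gamma+3t$, and the vectors $\pi r$ span at most $\gamma+3t+1$ dimensions. ∎

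**Lemma 14.** If $(V_0,W_0)$ is large and solved, an equilibrium of $G$ can be found in polynomial time with one oracle call, on matrices of rank at most $4$.

*Proof.* Use the game with entries $\langle\rho r_i,\rho c_j\rangle$, taken over all rows and columns of $G$. As in the previous proof, $\rho$ sends its equilibria to equilibria of $G$. The strategies $\rho r_i$ are adapted, so by Lemma 8(1) their differences span at most $3$ dimensions. ∎

## 4 Examples

Let $A$ and $B$ be diagonal $n\times n$ matrices with $A_{ii}>0>B_{ii}$. Both have full rank, and every equilibrium uses all strategies. Nevertheless the width is at most $2$: split the indices into two parts in any way, let each player choose a part, and continue only if they agree. Every set of at least two indices is thus a subgame in some tree, and gives a module. Two of these modules are linked exactly when the sets intersect. Here Theorem 9 corresponds to taking the union of the two sets.

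The second example shows why Theorem 9 needs a size condition. Let $B=-A$ and
$$A=\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\\0&1&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix},\qquad A^0=\begin{pmatrix}1&0\\0&0\\0&1\end{pmatrix}.$$
This game is a composition with $H=(A^0,-A^0)$, in which each cell of the middle row continues with its own game of matching pennies. By symmetry, every pairing of the four columns gives such a tree. Hence columns $\{1,2\}$ give a module, and so do columns $\{2,3\}$. In each of them $D$ and $E$ are one-dimensional, and the two modules are linked.

Their sum is not a module. The vectors $c_1-c_2$ and $c_2-c_3$ give the six rows six different non-zero signatures. The row space of the interior is therefore all of $V_0$, of dimension $3$, whereas the row space of the sum has dimension $2$.

## 5 The algorithm

The algorithm maintains a list $N_1,N_2,\dots$ of large modules, initially empty. Consider the graph on this list in which linked modules are adjacent. A *cluster* is the sum of the modules in a connected component. By repeated use of Theorem 9, a cluster is a large module whose interior is the sum of the interiors of its members. In particular, distinct clusters are unlinked. At the start of each round every cluster will have been solved, and we keep all earlier solutions.

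A *seed* is a module $S$ with three properties: it is large, it lies in no cluster, and it is the least module containing some set of at most $15$ vectors, each a difference of two rows or of two columns. For a seed $S$ and a set $\mathcal J$ of clusters linked to $S$, put
$$\operatorname{cost}(S,\mathcal J)=\dim\Bigl(S^\circ+\sum_{M\in\mathcal J}M^\circ\Bigr)-\sum_{M\in\mathcal J}(\dim M^\circ-5).$$

If $(V_0,W_0)$ is not large, then $A$ and $B$ have rank at most $7$, and we pass $G$ to the oracle. Otherwise we repeat the following round until $(V_0,W_0)$ is a cluster, and then apply Lemma 14.

1. Choose $(S,\mathcal J)$ of minimum cost. Append $N_\nu=S+\sum_{M\in\mathcal J}M$ to the list, and record $\mathcal J_\nu=\mathcal J$.
2. Solve $N_\nu$ by Theorem 13, using the modules in $\mathcal J_\nu$. Set $X=N_\nu$.
3. While some $N_i$ is linked to $X$ but not contained in it, take the least such $i$. Solve $X+N_i$ by Theorem 13, using $X$ and the members of $\mathcal J_i$ not linked to $X$. Replace $X$ by $X+N_i$.

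**Theorem 15.** The algorithm finds an exact Nash equilibrium of every rational $n\times m$ bimatrix game, in deterministic polynomial time apart from its oracle calls. Each call concerns a game with at most $n$ rows and $m$ columns. If the input has width at most $k$, both payoff matrices in each call have rank at most $129k+4$.

*Proof.* Every game has finite width, so fix a tree of compositions of width at most $k$. It is used only in the analysis.

*The cost controls the rank.* By Theorem 9, $N=S+\sum_{M\in\mathcal J}M$ is a large module with interior $S^\circ+\sum_{M\in\mathcal J}M^\circ$. Put
$$\gamma=\dim N^\circ-\dim\sum_{M\in\mathcal J}M^\circ.$$
Write $M=(D_M,E_M)$ for a cluster. In a relation $\sum_Md_M=0$ with $d_M\in D_M^\circ$, each term satisfies $\langle d_M,E_M^\circ\rangle=0$, because clusters are unlinked. Lemma 8(1), applied to rows and columns, therefore gives
$$0\le\sum_{M\in\mathcal J}\dim M^\circ-\dim\sum_{M\in\mathcal J}M^\circ\le4|\mathcal J|.$$
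Consequently
$$\gamma+|\mathcal J|\le\operatorname{cost}(S,\mathcal J)\le\gamma+5|\mathcal J|.\tag{4}$$

*A choice of cost at most $43k$ exists.* At the start of a round, the root module is large and lies in no cluster. Choose a node $v$ whose module has these two properties, while no child's module has both.

Take seven independent row differences in $D_v$ and seven independent column differences in $E_v$. The least module containing them is large and lies in $M_v$. It lies in at most one cluster, since by Lemma 8(2) two clusters containing it would be linked. If it does lie in one, add a difference belonging to $M_v$ but not to that cluster, and take the least module again. This gives a seed $S=(D,E)\subseteq M_v$.

Let $\mathcal C$ be the set of clusters containing the large modules $M_w$ of children $w$ of $v$. Then $|\mathcal C|\le k$. Let $\mathcal J$ consist of the members of $\mathcal C$ linked to $S$, and put $T=\sum_{M\in\mathcal C}D_M^\circ$.

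Modulo $T$, the space $D_w$ has dimension at most $3$ if $M_w$ is large, by Proposition 10(2). Otherwise it has dimension at most $14$, by Lemma 8(2). By Proposition 10(3), $D_v$ thus has dimension at most $17k$ modulo $T$. So $D^\circ\cap T$ has codimension at most $17k$ in $D^\circ$.

Write $d\in D^\circ\cap T$ as $\sum_{M\in\mathcal C}d_M$ with $d_M\in D_M^\circ$. For $M\in\mathcal C\setminus\mathcal J$ we have
$$\langle d_M,E_M^\circ\rangle=\langle d,E_M^\circ\rangle=0,$$
which confines $d_M$ to a space of dimension at most $2$. Hence $D^\circ$ has dimension at most $19k$ modulo $\sum_{M\in\mathcal J}D_M^\circ$. The same holds for columns. Thus $\gamma\le38k$, and by (4) the cost is at most $43k$.

*Step 3 is valid.* Let $i$ be the chosen index. By its minimality, every $N_l$ with $l<i$ that is linked to $X$ is contained in $X$.

Each $M\in\mathcal J_i$ is the sum of a connected set of modules $N_l$ with $l<i$. If $M$ is linked to $X$, then one of these members is linked to $X$, and so is contained in $X$. Its neighbours in the set are then linked to $X$, and are also contained in $X$. By connectedness, $M\subseteq X$.

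The modules used in Step 3 are solved, pairwise unlinked and contained in $X+N_i$. There are at most $|\mathcal J_i|+1$ of them. By the previous paragraph, their interiors add up to $X^\circ+\sum_{M\in\mathcal J_i}M^\circ$. By Theorem 9, $X+N_i$ is a large module with interior $X^\circ+N_i^\circ$. The codimension in Theorem 13 is therefore at most the value $\gamma_i$ that $\gamma$ had when $N_i$ was chosen. By (4), the oracle call has rank at most
$$\gamma_i+3(|\mathcal J_i|+1)+1\le3\cdot43k+4.$$
The call in Step 2 satisfies the same bound.

Step 3 adds only members of the component of $N_\nu$, each at most once. When it stops, the connectedness argument above shows that $X$ contains the whole component. Hence $X$ is the new cluster, and it has been solved. The clusters not absorbed into it are unchanged.

*The running time is polynomial.* Each round creates one cluster. It strictly contains every cluster it absorbs, because the seed lay in none of them. The clusters ever created thus form a forest under absorption, with at most $n+m$ levels.

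A leaf of this forest is unlinked to all earlier list members, so the leaves are pairwise unlinked. Each is linked to itself. We can therefore choose $d_a\in V_0$ and $e_a\in W_0$ for each leaf $a$, with $\langle d_a,e_b\rangle\ne0$ exactly when $a=b$. The $d_a$ are then linearly independent. So there are at most $n$ leaves and at most $n(n+m)$ rounds.

In each round the seeds can be listed in polynomial time. For a fixed seed, the cost is submodular in $\mathcal J$, being the dimension of a sum of subspaces minus an additive function. An integer-valued submodular function with polynomially bounded values can be minimized in polynomial time from its evaluations [6]. This implements Step 1.

Finally, every subspace of $V$ or $W$ that the algorithm stores is spanned by differences and by the sums of Definition 4, so it has a basis of polynomial bit length. The lengths of the stored equilibria were bounded after Definition 11. ∎

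**Corollary 16.** An exact Nash equilibrium of an $n\times m$ game of width at most $k$ and bit length $L$ can be computed from its payoff matrices in time $(nm)^{O(k)}L^{O(1)}$. This applies in particular to the normal forms in Proposition 3, with rational data and with their strategies in any order.

*Proof.* Implement the oracle as in [10]. Suppose both matrices have rank at most $d$, and let $(x,y)$ be an equilibrium. By Carathéodory's theorem, $x$ can be replaced by a distribution on at most $d+1$ points of its support without changing $x^{\mathsf T}B$. Likewise $y$ can be replaced without changing $Ay$. The result is an equilibrium. It therefore suffices to try all pairs of supports of size at most $d+1$ by linear programming. ∎

**Corollary 17.** Finding a Nash equilibrium is fixed-parameter tractable in the width, with no decomposition supplied, if and only if it is fixed-parameter tractable in $\max(\operatorname{rank}A,\operatorname{rank}B)$.

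*Proof.* Theorem 15 gives one direction. The other holds because two matrices of rank at most $k$ form a game of width at most $k$. ∎

## 6 Scope

The algorithm returns a Nash equilibrium of the normal form. It does not return a tree, and we make no claim of subgame perfection. The degree of its polynomial overhead is independent of $k$, but large. On sums and products given in their natural order, the algorithm of [7] remains much faster. The optional removal of dominated strategies in [7] is not part of our definition of width.

Two questions remain open. First, Proposition 10 uses the multiplicities of rows and columns, so the guarantee need not survive the deletion of strategies that are payoff-equivalent only because of ties. Second, for the smaller class in Proposition 3, we do not know whether the dependence on $k$ can be removed from the exponent.
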